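# Agnostic proper estimation of univariate Gaussian mixtures needs superpolynomial time under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum selection with adversarial comparators finds a nearly closest distribution in time linear in the number of candidates. For mixtures of $k$ Gaussians on the line, the known candidate sets have size exponential in $k$, and it has been open whether some other method finds a good $k$-component mixture in time polynomial in $k$ and $1/\varepsilon$. Assuming the randomized exponential time hypothesis, we prove that none does in the agnostic setting, where the unknown density is only promised to be within $\varepsilon$ of such a mixture. No algorithm running in time $2^{o(\log^{9/8}(k/\varepsilon))}$ achieves $\ell_1$ error $C\varepsilon$, for any constant $C$. This holds even if the algorithm is given the density explicitly and may output $k+k^{1-\delta}$ components, for any fixed $\delta>0$. It proves, in the robust setting, a conjecture of Liu, Li and Moitra on proper learning and model selection. The case where the density is exactly a $k$-component mixture remains open.**

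## I. Introduction

A standard way to estimate a density is to list candidate distributions and let them compete in pairwise tests. Acharya, Jafarpour, Orlitsky and Suresh [1] viewed these tests as adversarial comparators and reduced the number of tests from quadratic to linear. The method is *proper*, in that its output belongs to the model being fitted. It is also *agnostic*, in that the data need not follow the model exactly.

A principal application is fitting a mixture of $k$ Gaussians [2], [3]. There the number of candidates is $(k/\varepsilon)^{O(k)}$, even on the real line. A polynomial-time estimator would therefore have to find a much shorter list, or do without one.

We show that, under the randomized exponential time hypothesis, no polynomial-time estimator for univariate Gaussian mixtures is both proper and agnostic. The bound holds for every constant approximation factor. The obstacle is purely computational, since $\tilde O(k/\varepsilon^2)$ samples suffice.

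Section II reviews earlier work, and Section III explains the connection to comparators. Section IV defines the problem. Section V contains the construction, and Section VI derives the lower bounds.

## II. Related work

[4] analyze the Scheffé tournament, and [1], [5] obtain its approximation factor 9 with linearly many comparisons. The best possible factor for proper selection is 3 [6]. Recent algorithms attain it in nearly linear time [7], [8], and [9] attain factor 2 with an improper output. All of these running times are at least the number of candidates.

[10] avoid candidate lists by solving systems of polynomial inequalities. Their estimator for univariate mixtures is proper and agnostic, and takes time $(k\log\frac1\varepsilon)^{O(k^4)}+\tilde O(k/\varepsilon^2)$. They record proper learning in time $\mathrm{poly}(k,1/\varepsilon)$ as an open problem.

Polynomial time is possible when the form of the output is relaxed. [11], [12] output piecewise polynomials, and [13] output $O(k/\varepsilon^3)$ Gaussians. The closest work to ours is that of Liu, Li and Moitra [14]. Given samples from a density within $\varepsilon$ of a $k$-component mixture, they find in polynomial time a mixture with $\tilde O(k)$ components and error $\tilde O(\varepsilon)$. They conjecture that learning and model selection become hard if the number of components cannot be relaxed. We prove this under the same promise on the density. We also show that their $\tilde O(k)$ additional components cannot be reduced to $k^{1-\delta}$.

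The lower bounds for Gaussian mixtures in [15], [16], [17] require growing dimension. We know of no earlier computational lower bound for $\ell_1$ estimation of mixtures on the line.

Several of our ingredients are standard: grouping the clauses of a formula, taking distant copies of an instance, and approximating a smooth function by a lattice of Gaussians. The last is also used in [14].

## III. Adversarial comparators and candidate sets

Let $P_0$ be the unknown density and let $\|\cdot\|$ denote the $\ell_1$ norm. Following [1], give each candidate $P$ the value
$$x_P=-\log_3\|P-P_0\|.$$
Up to sampling error, the Scheffé test returns the candidate with the larger value whenever the two values differ by more than 1. Quick-select then finds a value within 2 of the maximum, which gives the factor 9.

For Gaussian mixtures, each comparison takes polynomial time and each candidate is described by $3k$ numbers. One might hope to use this structure to reach a near-maximum without visiting most candidates. Theorem 11 rules this out under its hypothesis. Even an algorithm that can evaluate the distances to $P_0$ cannot come within $c\log_3(k/\varepsilon)$ of the maximum in polynomial time, for some constant $c>0$.

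## IV. Problem statement

### A. Mixtures and estimators

A *component* is a function $e^{q(x)}$, where $q$ is a quadratic with negative leading coefficient. Equivalently, it is a positive multiple of a Gaussian density. A *$t$-sum* is a sum of at most $t$ components, and a *$t$-mixture* is a $t$-sum with integral 1. Let
$$\mathrm{OPT}_t(P_0)\stackrel{\text{def}}{=}\inf\{\|P-P_0\|: P\text{ is a } t\text{-mixture}\}.$$

A proper agnostic estimator with factor $C$ receives $k$, $\varepsilon$ and independent samples from $P_0$. With probability at least $2/3$, it outputs a $k$-mixture $P$ such that
$$\|P-P_0\|\le C\cdot\mathrm{OPT}_k(P_0)+\varepsilon .$$
Time is measured in bit operations. An estimator may read samples to any precision, and it outputs rational parameters.

### B. The hardness assumption

The *randomized exponential time hypothesis* (rETH) states that, for some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\gamma m})$. By the sparsification lemma [18], this is equivalent to the usual formulation in terms of the number of variables.

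### C. Three classical facts

**Lemma 1** ([19]). *A $t$-sum has at most $t$ local maxima, whatever the variances of its components.*

**Lemma 2** ([20, Part V, Problem 75]). *Let $b_1,\dots,b_K$ be distinct reals, and let $p_1,\dots,p_K$ be real polynomials of degree at most 2, not all zero. Then $\sum_a p_a(x)e^{b_ax}$ has at most $3K-1$ real zeros.*

Let $\varphi_s$ be the Gaussian density with mean 0 and standard deviation $s$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\varphi_s(x-j)=1+2\sum_{n\ge1}e^{-2\pi^2s^2n^2}\cos(2\pi nx).\tag{1}$$

## V. The reduction

Fix a 3-CNF formula with $m$ clauses, where $m$ is sufficiently large. Let
$$K=\lfloor m^{1/9}\rfloor,\qquad N=2^{3\lceil m/K\rceil}.$$
Then $N\ge2^{K^8}$ and $\log N=\Theta(m^{8/9})$. All implied constants in this section are absolute. A quantity is *negligible* if it is $N^{-\omega(1)}$.

We first encode the formula as a problem of interpolating finitely many values by few components. We then convert interpolation into $\ell_1$ approximation. The construction has four parts:

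- Bus: $K$ wide components whose weights store an assignment.
- Wires: chains of narrow components, each chain computing a linear form in those weights.
- Tests: pairs of components, each pair excluding an interval of values for one wire.
- Screen: a fine lattice of Gaussians that cancels the other components away from the interpolation points.

### A. From formulas to lists

Split the clauses into $K$ groups of at most $\lceil m/K\rceil$ clauses. The binary digits of an integer in $\{0,\dots,N-1\}$ specify an assignment to the variables of one group, with any surplus digits ignored. We define at most $K^2$ linear forms $\lambda$ on $\mathbb R^K$, each with a list $S_\lambda\subseteq\{0,\dots,N^2-1\}$.

- For each $a$, the form $z_a$ has the list $\{0,\dots,N-1\}$.
- For $a<b$, the form $z_a+Nz_b$ has the list of all $u+Nu'$ such that $u$ and $u'$ satisfy groups $a$ and $b$ respectively and agree on shared variables.

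**Lemma 3.** *If the formula is satisfiable, some $z\in\{0,\dots,N-1\}^K$ has $\lambda(z)\in S_\lambda$ for all $\lambda$. Conversely, if some $z\in\mathbb R^K$ has $\lambda(z)$ within $\frac1{4N}$ of $S_\lambda$ for all $\lambda$, the formula is satisfiable.*

*Proof:* The first claim is immediate. For the second, round each $z_a$ to the nearest integer $u_a$. The integer $u_a+Nu_b$ is within $\frac1{4N}+\frac14+\frac1{4N}<1$ of its list, so it belongs to the list. Hence the $u_a$ are consistent satisfying assignments of the groups. ∎

### B. Data and links

A *datum* consists of a point $x$, a target $y\ge0$ and a tolerance $\tau$. We call it *tight* if $\tau=N^{-60}$, *medium* if $\tau=N^{-15}$, and *loose* if $\tau=N^{15}$. Let $\rho=N^{-140}$.

A function $g$ *fits* a set of data if every datum has a *perturbed point* $x'$ with
$$|x'-x|\le\rho\quad\text{and}\quad|g(x')-y|\le\tau .$$
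It *fits closely* if $|g(x)-y|\le\tau N^{-8}$ for every datum.

A *link* is an interval, of length 1 or $d=N^{-72}$, that contains two loose *inner* data. We describe these in the local coordinate that runs from 0 to 1 across the link.

- A *linear link* with ratio $r\in[1/N,N]$ has target $N^{126}$ at $\frac13$ and target $r^{1/3}N^{126}$ at $\frac23$.
- A *root link* has target $N^{126}$ at $\frac12$ and target $2^{2/9}N^{112}$ at $\frac23$.

Every quadratic $q$ satisfies
$$q(1)=q(0)-3q(\tfrac13)+3q(\tfrac23)=\tfrac12q(0)-4q(\tfrac12)+\tfrac92q(\tfrac23).$$
Hence a component $H$ that attains both inner targets satisfies, in the local coordinate,
$$H(1)=rH(0)\ \text{ on a linear link},\qquad H(1)=2\sqrt{H(0)}\ \text{ on a root link}.\tag{2}$$

**Lemma 4.** *Let $p$ be within $\rho$ of the first inner point of a link, and let $e_0,e_1$ be within $\rho$ of its two ends. Suppose that a component $H$ has $H(p)\ge N^{108}$ and $H(e_0),H(e_1)\le N^{15}$. Then its mode lies in $(e_0,e_1)$, and $H\le\max\{H(e_0),H(e_1)\}$ outside this interval. Moreover, $H\le N^{-78}$ wherever the distance to the link is at least $0.9$ times its length.*

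*Proof:* The first two claims follow from unimodality. For the last, let $x$ be such a point to the right of the link. Then $t=(x-e_1)/(e_1-p)\ge1$, and concavity of $\log H$ gives
$$H(x)\le H(e_1)\big(H(e_1)/H(p)\big)^t\le N^{15}N^{-93}.$$
The left side is symmetric. ∎

### C. The bus and the wires

For $a=1,\dots,K$, let
$$\mu_a=2Ka,\qquad G_a(x)=2^{-(x-\mu_a)^2},\qquad F=\sum_aG_a .$$
The *bus data* are medium data with target $F(x)$ at the points $\mu_a$, $\mu_a\pm1$ and $\mu_a\pm K$.

Let $W$ be the space of functions
$$w(x)=\sum_ap_a(x-\mu_a)G_a(x),\qquad\deg p_a\le2,$$
and write $\pi(w)=(p_1(0),\dots,p_K(0))$. These functions are the first-order perturbations of $F$. By Lemma 2 applied to $2^{x^2}w(x)$, the space $W$ has dimension $L=3K$, and each nonzero member has at most $L-1$ zeros.

The $j$th form $\lambda$ is assigned the points $x_i=4K(K+j)+i$ for $0\le i\le L$. We suppress $j$ in the notation. All these points lie in $[0,10K^3-1]$.

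**Lemma 5.** *In time $N^{O(1)}$ one can compute rationals $c_0,\dots,c_L$ of alternating sign, with $c_L=1$ and $N^{-1/4}\le|c_i|\le N^{1/4}$, such that*
$$\sum_{i=0}^Lc_iw(x_i)=N^{-2}\lambda(\pi(w))\qquad\text{for all }w\in W.$$

*Proof:* Since $\dim W=L$, some nonzero vector $c^0$ has $\sum_ic^0_iw(x_i)=0$ for all $w\in W$. Given $i<L$, choose a nonzero $w\in W$ that vanishes at the $L-1$ points other than $x_i$ and $x_{i+1}$. It has no other zero, so it has the same nonzero sign at these two points. Thus $c_i^0$ and $c^0_{i+1}$ are both zero or have opposite signs. It follows that the entries of $c^0$ are nonzero and alternate in sign. Normalize so that $c_L^0=1$.

Evaluation at $x_0,\dots,x_{L-1}$ is invertible on $W$. Hence for each $a$ there is a vector $c^a$ with $c_L^a=0$ and $\sum_ic_i^aw(x_i)=\pi(w)_a$.

After multiplication by $2^{100K^6}$, the values of the basis functions $(x-\mu_a)^nG_a(x)$, $n\le2$, at the points $x_i$ are integers with $O(K^6)$ bits. By Cramer's rule, every nonzero entry of $c^0,c^1,\dots,c^K$ has magnitude between $2^{-O(K^7)}$ and $2^{O(K^7)}$, that is, between $N^{-o(1)}$ and $N^{o(1)}$.

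Take $c=c^0+N^{-2}c^a$ or $c=c^0+N^{-2}(c^a+Nc^b)$, according to the form. The added term has entries of size at most $N^{-1+o(1)}$, so it preserves the signs and the stated bounds. ∎

The *wire* of $\lambda$ consists of the linear links $[x_{i-1},x_i]$ with ratios $|c_{i-1}/c_i|$, for $1\le i\le L$. At their ends we place the following data:

- at $x_0$, a tight datum with target $F(x_0)+1/|c_0|$;
- at $x_i$ for $0<i<L$, a tight datum with target $F(x_i)+2/|c_i|$;
- at $x_L$, a loose datum with target 0.

To see what a wire computes, suppose that the bus components sum to $F+w$. Suppose also that the component of the $i$th link has end values $u_i/|c_{i-1}|$ and $u_i/|c_i|$. If distant tails are ignored, meeting the tight targets means that
$$u_0=1,\qquad u_{i+1}=2-u_i-|c_i|\,w(x_i)\quad(0\le i<L).\tag{3}$$
Since $c_i$ has sign $(-1)^{L-i}$, this gives
$$v\stackrel{\text{def}}{=}w(x_L)+u_L-1=\sum_{i=0}^Lc_iw(x_i).\tag{4}$$
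The bus and the last link together have value $F(x_L)+1+v$ at $x_L$.

### D. Tests

Let $\kappa=N^{-27}$. For each pair $s<s'$ of consecutive elements of $S_\lambda\cup\{\pm N^{13}\}$, we attach one test to the wire of $\lambda$. Define
$$\alpha=\kappa\Big(s+\frac1{16N}\Big),\qquad\beta=\kappa\Big(s'-\frac1{16N}\Big),$$
$$b_1=2+\frac{\alpha+\beta}2,\qquad b_0=\frac{b_1^2-\alpha\beta}4 .$$

The $t$th test starts at $\xi=x_L+3td$, for $t=1,2,\dots$. It consists of the root link $[\xi,\xi+d]$ and the linear link $[\xi+d,\xi+2d]$ with ratio 1. At their ends we place the following data:

- at $\xi$, a tight datum with target $F(x_L)+1+b_0$;
- at $\xi+d$, a tight datum with target $F(x_L)+1+b_1$;
- at $\xi+2d$, a loose datum with target 0.

All tests of the wire lie in $[x_L,x_L+4N^2d]$.

If the wire outputs $v$, the root link must supply $b_0-v$ at $\xi$. By Equation (2), this leaves the second link to supply
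$$\psi(v)\stackrel{\text{def}}{=}b_1-v-2\sqrt{b_0-v}=\frac{(v-\alpha)(v-\beta)}{b_1-v+2\sqrt{b_0-v}}$$
at $\xi+d$. A component can supply only a positive amount.

For $|v|\le\kappa N^{13}$, the denominator is in $[3,5]$ and $\psi(v)\le1$. The larger of $|v-\alpha|$ and $|v-\beta|$ is at least $\kappa/4$. Since $\kappa^2/(320N)\ge N^{-56}$, we have
$$\psi(v)\ge N^{-56}\quad\text{if } v/\kappa\in S_\lambda,\tag{5}$$
$$\psi(v)\le-N^{-56}\quad\text{if } s+\tfrac1{8N}\le v/\kappa\le s'-\tfrac1{8N}.\tag{6}$$

This completes the data set. Let $k_0$ be $K$ plus the number of links. Both $k_0+2$ and the number of data are at most $N^3$. Distinct data points are at least $d/6$ apart, and the links have disjoint interiors.

### E. Hardness of interpolation

**Lemma 6.** *If the formula is satisfiable, some $k_0$-sum $g$ fits the data closely. Moreover, $g$ and $|g'|$ are bounded by $N^{O(1)}$, and $g$ has negligible integral outside $[-N,N]$.*

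*Proof:* Take the integer vector $z$ of Lemma 3, and use the bus components $(1+N^{-25}z_a)G_a$. Their sum is $F+w$, where $w\in W$ and $|w|\le KN^{-24}$. On each wire, define the $u_i$ by Equation (3). They lie in $[\frac12,\frac32]$. By Equation (4) and Lemma 5, $v=\kappa\lambda(z)$.

For each link, take the exponential of the quadratic determined by the two inner targets and the following value at the left end:

- $u_i/|c_{i-1}|$ on the $i$th link of a wire;
- $b_0-v$ on a root link;
- $\psi(v)$ on the second link of a test.

By Equations (2) and (5), all end values lie in $[N^{-56},N]$, far below the inner targets. In the local coordinate, each quadratic therefore has coefficients $O(\log N)$ and leading coefficient at most $-1$. So these functions are components, with modes inside their links. This proves the bounds on $g$, on $g'$ and on the integral.

By Lemma 4, distant links contribute at most $N^{-75}$ in total at any point. We check each kind of datum.

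At a bus datum, the error is at most $KN^{-24}+N^{-75}\le N^{-23}$. At a tight datum of a wire, it is at most $N^{-75}$.

Across the tests of a wire, the bus and the last link have derivative $O(K+\log N)$. Their sum therefore differs from its value at $x_L$ by at most $N^{-69}$. Hence the error at a tight datum of a test is less than $N^{-68}$.

At a loose datum, the error comes from the bus and from link components evaluated at or beyond their ends. It is at most $2K+N^4\le N^7$. ∎

The converse must allow components of arbitrary weight, position and width.

**Lemma 7.** *If some $k_0$-sum $g$ fits the data, the formula is satisfiable.*

*Proof:* Fix the perturbed points of the fit.

*Each link has its own component.* At the first perturbed inner point of a link, some component of $g$ is at least $N^{108}$. At both perturbed ends, $g\le N^{15}$. Assign this component to the link. By Lemma 4, the modes of the assigned components lie in disjoint intervals, so these components are distinct. They contribute at most $N^{-75}$ in total at each perturbed bus point. At most $K$ components remain.

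*The remaining components form the bus.* Let $\eta=2K2^{-K^2}$. The remaining components sum to at least $\frac12$ at the perturbed $\mu_a$, and to at most $\eta$ at the perturbed $\mu_a\pm K$. One of them, $g_a$, is thus at least $1/(2K)>\eta$ at the perturbed $\mu_a$. Its mode lies between the perturbed $\mu_a\pm K$, and it is at most $\eta$ outside that interval. So $g_1,\dots,g_K$ are distinct, and there are no further components.

At the perturbed versions of $x\in\{\mu_a-1,\mu_a,\mu_a+1\}$, the value of $g_a$ is $G_a(x)+O(K\eta)$, where $G_a(x)\in\{\frac12,1\}$. Quadratic interpolation of the logarithm gives
$$g_a(x)=G_a(x)\,e^{p_a(x-\mu_a)},$$
where the quadratic $p_a$ has coefficients $O(K\eta)$.

Let $E$ be the largest magnitude of a coefficient of any $p_a$. On $[0,10K^3]$ we have $|p_b(x-\mu_b)|=O(K^6E)=o(1)$, and each $g_b$ has derivative $O(1)$. At the three points near $\mu_a$, we have $G_b\le2^{-K^2}$ for $b\ne a$. At those points the fit therefore gives
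$$|g_a(x)-G_a(x)|=O\big(N^{-15}+K^72^{-K^2}E\big).$$
Interpolating again, $E=O(N^{-15})+o(E)$, so $E=O(N^{-15})$.

Put $w=\sum_ag_a-F$ and $z_a=N^{25}p_a(0)$. Then $|z_a|=O(N^{10})$. On $[0,10K^3]$ we have $w=O(K^7N^{-15})$ and
$$w(x)=\sum_ap_a(x-\mu_a)G_a(x)+O(K^{13}N^{-30}).$$
By Lemma 5, on every wire,
$$\sum_ic_iw(x_i)=\kappa\lambda(z)+O(N^{-29}).\tag{7}$$

*The links behave as intended.* At a perturbed inner point of a link, the other components total $O(N^{18})$. So the link's own component $H$ attains both inner targets with relative error $O(N^{-94})$.

Suppose that the value of $H$ at the perturbed left end is in $[1/N,N]$. Then $\log H$ is $O(\log N)$ at three points that are at least $1/7$ apart in the local coordinate, so its coefficients are $O(\log N)$. On and next to the link, moving a point by $\rho$ changes $H$ by a factor $1+O(\rho\log N/d)=1+O(N^{-67})$. Consequently Equation (2) holds up to such a factor.

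*The wires compute the forms.* Let $H_i$ be the component of the $i$th link of a wire. Set $u_0=1$ and $u_i=|c_{i-1}|H_i(x_{i-1})$. We show by induction that
$$u_{i+1}=2-u_i-|c_i|w(x_i)+O(N^{-59}).$$
Since $|c_iw(x_i)|\le N^{-14}$, the earlier steps give $u_i=1+O(KN^{-14})$. At the perturbed $x_i$, only the bus and the adjacent links contribute more than $N^{-75}$ in total. The tight datum then forces the value of $H_{i+1}$ there to be
$$\frac{2-u_i}{|c_i|}-w(x_i)+O(N^{-60}).$$
This lies in $[1/N,N]$. So the preceding paragraph applies to $H_{i+1}$ and completes the step.

Define $v=w(x_L)+H_L(x_L)-1$. Solving the recursion as in Equation (4) and using Equation (7), we get
$$v/\kappa=\lambda(z)+O(N^{-2}),\qquad|v/\kappa|\le N^{12}.\tag{8}$$

*The tests enforce the lists.* Across the tests of this wire, the bus and $H_L$ sum to $F(x_L)+1+v+O(N^{-69})$. So the component of each root link has left value $b_0-v+O(N^{-60})$, which is close to 1. Its right value is therefore $2\sqrt{b_0-v}+O(N^{-60})$.

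At the perturbed $\xi+d$, the component of the second link then has value $\psi(v)+O(N^{-60})$. This value is positive, so $v/\kappa$ lies in none of the intervals in Equation (6). Since $v/\kappa$ is far from $\pm N^{13}$, it is within $\frac1{8N}$ of $S_\lambda$. By Equation (8), $\lambda(z)$ is within $\frac1{4N}$ of $S_\lambda$. This holds for all $\lambda$, and Lemma 3 finishes the proof. ∎

### F. The screen

The $\ell_1$ norm measures the fit everywhere, whereas Lemmas 6 and 7 concern only finitely many points. We hide the rest of the line behind a lattice of Gaussians. The lattice sum is nearly constant, so changing its weights can cancel any small smooth function. It also has a faint ripple with one maximum per lattice point, so Lemma 1 prevents a good approximation from using fewer components there.

Let $U=N^D$, where the absolute integer $D\ge140$ is large enough that $g,|g'|\le U$ in Lemma 6. Relabel all the data as $(x_i,y_i,\tau_i)$ for $1\le i\le M$, where $M\le N^3$. Define the *windows*
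$$I_i=[x_i-\ell_i,x_i+\ell_i],\qquad\ell_i=U^{-5}/\tau_i\in[U^{-6},U^{-4}].$$
They are disjoint. Also $\ell_i\le\rho$ and $y_i\le U$. Set
$$\theta=U^{-8},\qquad h=U^{-30},\qquad A=U^{-40},$$
and define $s_*=O(\sqrt{\log U})$ by $e^{-2\pi^2s_*^2}=\theta$.

Let $\mathcal J$ be the set of integers $j$ such that $jh\in[-N,N]\setminus\bigcup_iI_i$. For $j\in\mathcal J$, let $d_j$ be the distance from $j$ to $\mathbb Z\setminus\mathcal J$, and let
$$s_j=\min\{s_*,\tfrac1{10}+\theta^2d_j\}.$$
The widths shrink slowly near the windows, so that the ripple survives there. The screen and the unnormalized density are
$$V(x)=\sum_{j\in\mathcal J}h\,\varphi_{hs_j}(x-jh),\qquad f=V+A\sum_iy_i\mathbf 1_{I_i}.$$
Note that $Z\stackrel{\text{def}}{=}\int f=2N+o(1)$.

For $j\in\mathcal J$, call $[(j-\frac14)h,(j+\frac14)h]$ the *crest* of $j$. Call the two adjacent intervals of length $h/2$ its *troughs*.

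**Lemma 8.** *For every $j\in\mathcal J$, the integral of $V$ over the crest of $j$ exceeds its integral over either trough by at least $\theta h/2$.*

*Proof:* Rescale so that $h=1$. Terms with $|i-j|>U$ contribute a negligible amount.

Suppose first that $d_j\le U$. Then all the remaining terms have $s_i\le\frac19$. The $j$th term puts mass at least $0.97$ on its crest. If $X$ is a standard Gaussian, the remaining terms together put mass at most
$$2\sum_{n\ge0}\Pr\big(X\ge9(n+\tfrac14)\big)<0.03$$
on a trough. The claim follows.

Suppose now that $d_j>U$. Every integer $i$ with $|i-j|\le U$ is in $\mathcal J$ and has $|s_i-s_j|\le U\theta^2$. Replacing all these $s_i$ by $s_j$ changes the sum by $O(U^2\theta^2)=o(\theta)$ in $\ell_1$. We may therefore use the full lattice sum in Equation (1). With $t=e^{-2\pi^2s_j^2}\ge\theta$, the difference between its two integrals is
$$\frac4\pi\Big(t-\frac{t^9}3+\frac{t^{25}}5-\cdots\Big)\ge\frac{8t}{3\pi}\ge0.8\,\theta.\qquad∎$$

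Let $k_1=k_0+|\mathcal J|$ and $\varepsilon_0=U^{-45}/2$.

**Lemma 9.** *(i) If the formula is satisfiable, some $k_1$-sum $\hat f$ has $\|\hat f-f\|\le10\,\varepsilon_0N^{-5}$.*

*(ii) If it is unsatisfiable, then for every $t\ge0$, every $t$-sum $\hat f$ has*
$$\|\hat f-f\|\ge(k_1+1-t)\,\varepsilon_0N^{-3}.$$

*Proof:* (i) Take $g$ from Lemma 6, and let
$$\tilde g(x)=\sum_{j\in\mathcal J}g(jh)\,h\,\varphi_{hs_j}(x-jh),\qquad\hat f=Ag+(V-A\tilde g).$$
Since $Ag<1$, the function $\hat f$ is a $k_1$-sum. We bound the norm of
$$(\hat f-f)/A=g-\tilde g-\sum_iy_i\mathbf 1_{I_i}.$$

First consider the points within $U^{-10}$ of $\pm N$ or of an end of a window. Each of the three terms has integral $O(MU\cdot U^{-10})=O(U^{-8})$ there. We exclude these points from now on.

Outside $[-N,N]$, the integral is negligible.

Inside $I_i$, the function $\tilde g$ is negligible, and
$$|g-y_i|\le\tau_iN^{-8}+U\ell_i\le2\tau_iN^{-8}.$$
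So the windows contribute at most $4MU^{-5}N^{-8}\le4U^{-5}N^{-5}$, up to a negligible term.

At any other point $x$, every integer $j$ with $|jh-x|\le Uh$ is in $\mathcal J$ and has $d_j\ge U^{19}$, so $s_j=s_*$. Equation (1) and the bounds on $g$ give
$$|g(x)-\tilde g(x)|=O(U\theta+U^2h)=O(U^{-7}).$$
These points contribute $O(NU^{-7})$.

The total is at most $5U^{-5}N^{-5}$. Multiplying by $A$ proves (i).

(ii) Let $\Delta=\|\hat f-f\|$. We may assume that $t\le k_1$. Since $(k_1+1)\varepsilon_0<1$, we may also assume that $\Delta\le1$, and then $\int\hat f\le3N$. Split $\hat f=\hat f_1+\hat f_2+\hat f_3$ as follows:

- $\hat f_1$ consists of the components with standard deviation greater than $U^{-7}$;
- $\hat f_2$ consists of the other components whose mean is within $3\ell_i/4$ of some $x_i$;
- $\hat f_3$ consists of the rest.

Call $j\in\mathcal J$ *good* if the integral of $|\hat f-f|$ over $[(j-1)h,(j+1)h]$ is at most $\theta h/4$. Almost every point lies in at most two such intervals. So at most $8\Delta/(\theta h)\le\Delta/\varepsilon_0$ indices are not good.

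Fix a good $j$, and compare the integrals over its crest and over one of its troughs.

- Since $|\hat f_1'|\le3NU^{14}$, the two integrals of $\hat f_1$ differ by $O(NU^{14}h^2)=o(\theta h)$.
- The integrals of $\hat f_2$ are negligible, because each of its means is at least $U/5$ standard deviations away.
- The integrals of $f-V$ are at most $AUh=o(\theta h)$.

By Lemma 8, $\hat f_3$ therefore has a larger average on the crest than on either trough. Choose a minimizer of $\hat f_3$ in each trough. For every good $j$, the function $\hat f_3$ has a local maximum strictly between the minimizers in the two troughs of $j$. These local maxima are distinct. By Lemma 1,
$$\hat f_3\text{ has at least }|\mathcal J|-\lfloor\Delta/\varepsilon_0\rfloor\text{ components.}\tag{9}$$

Suppose that $\Delta<\varepsilon_0$. Then $g=(\hat f_1+\hat f_2)/A$ is a $k_0$-sum. On the middle half of $I_i$, both $V$ and $\hat f_3$ have negligible integrals. So the integral of $|g-y_i|$ over this interval, which has length $\ell_i$, is at most
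$$2\varepsilon_0/A=U^{-5}=\tau_i\ell_i.$$
Hence some point $x_i'$ in it has $|g(x_i')-y_i|\le\tau_i$. Thus $g$ fits the data, which contradicts Lemma 7.

It follows that $\Delta\ge\varepsilon_0$. By Equation (9),
$$k_1+1-t\le k_0+1+\Delta/\varepsilon_0\le(k_0+2)\,\Delta/\varepsilon_0\le N^3\Delta/\varepsilon_0.\qquad∎$$

## VI. Density estimation

The bound in Lemma 9(ii) is linear in the number of components, so it adds up over distant copies of $f$. This makes the gap robust to many additional components. In this section, implied constants may depend on $\delta$.

**Theorem 10.** *Fix $\delta\in(0,1)$. There is a deterministic algorithm that takes a 3-CNF formula with $m$ clauses, for $m$ sufficiently large, and runs in time $N^{O(1)}=2^{O(m^{8/9})}$. It outputs $k$, $\varepsilon$, and a density $P_0$ on $\mathbb R$ given explicitly as a mixture of Gaussian and uniform densities. They satisfy $N\le k/\varepsilon\le N^{O(1)}$, and*

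- *if the formula is satisfiable, then $\mathrm{OPT}_k(P_0)\le\varepsilon$;*
- *if it is unsatisfiable, then $\mathrm{OPT}_{k+k^{1-\delta}}(P_0)\ge N\varepsilon$.*

*Proof:* Let
$$r=k_1^{\lceil1/\delta\rceil},\qquad k=rk_1,\qquad\varepsilon=20\,\varepsilon_0N^{-6},\qquad T=r^2U^{50}.$$
Then $k^{1-\delta}\le rk_1^{-\delta}\le r/2$. Define $f^{(j)}(x)=f(x-jT)$ and
$$P_0=\frac1{rZ}\sum_{j=1}^rf^{(j)}.$$

Suppose that the formula is satisfiable. Use Lemma 9(i) on every copy and normalize. Normalizing at most doubles the error, so
$$\mathrm{OPT}_k(P_0)\le20\,\varepsilon_0N^{-5}/Z\le0.6\,\varepsilon .$$

Now suppose that it is unsatisfiable, and let $P$ be a mixture with at most $k+r/2$ components. Write $rZP=\sum_j\hat f^{(j)}$, assigning each component to the point $jT$ nearest to its mean. Let $t_j$ be the number of components of $\hat f^{(j)}$, and let $R_j=[jT-2N,jT+2N]$.

A Gaussian density, of any variance, is at most $1/T$ at distance $T/4$ or more from its mean. Hence
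$$\sum_j\sum_{j'\ne j}\int_{R_j}\hat f^{(j')}\le\frac{4Nr\cdot rZ}{T}\le12N^2U^{-50}.$$
Also, $f^{(j)}$ has negligible integral outside $R_j$. Outside all the $R_j$, the errors of the copies therefore add up, apart from a negligible term, because every $\hat f^{(j)}$ is nonnegative. Splitting the integral over these regions and applying Lemma 9(ii), we get
$$\begin{aligned}rZ\,\|P-P_0\|&\ge\sum_j\|\hat f^{(j)}-f^{(j)}\|-U^{-49}\\&\ge\frac{\varepsilon_0}{N^3}\sum_j(k_1+1-t_j)-U^{-49}\ \ge\ \frac{r\varepsilon_0}{3N^3}.\end{aligned}$$
Since $Z\le3N$, it follows that $\|P-P_0\|\ge\varepsilon_0/(9N^4)\ge2N\varepsilon$.

Finally, $P_0$ has $N^{O(1)}$ terms, each of width at least $N^{-O(1)}$, and their parameters are given by the formulas above. Rounding these parameters to $O(\log N)$ bits and renormalizing changes $P_0$ by at most $0.1\,\varepsilon$. This preserves both conclusions. ∎

Theorem 10 shows that robust model selection is hard even when the density is known. The same holds for estimation.

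**Theorem 11.** *Assume rETH. For every $\delta\in(0,1)$ there is a $c>0$ such that no randomized algorithm running in time $2^{o(\log^{9/8}(k/\varepsilon))}$ performs either of the following tasks with probability at least $2/3$. The algorithm receives $k$, $\varepsilon$ and samples from a density $P_0$ on $\mathbb R$.*

1. *Estimation: under the promise $\mathrm{OPT}_k(P_0)\le\varepsilon$, output a Gaussian mixture $P$ with at most $k+k^{1-\delta}$ components such that $\|P-P_0\|\le(k/\varepsilon)^c\,\varepsilon$.*
2. *Model selection: distinguish $\mathrm{OPT}_k(P_0)\le\varepsilon$ from $\mathrm{OPT}_{k+k^{1-\delta}}(P_0)\ge(k/\varepsilon)^c\,\varepsilon$.*

*Both bounds hold even if the algorithm also receives a description of $P_0$ of size polynomial in $k/\varepsilon$. In particular, for no constant $C$ is there a proper agnostic estimator with factor $C$ and running time $\mathrm{poly}(k,1/\varepsilon)$.*

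*Proof:* Choose $c$ so that $(k/\varepsilon)^c\le\sqrt N$ in Theorem 10. On those instances $\log^{9/8}(k/\varepsilon)=O(m)$, so the algorithm runs in time $2^{o(m)}$. Its samples can be simulated from the description of $P_0$, with polynomial overhead and with total variation error $o(1)$ over the entire run.

An algorithm for the second task decides satisfiability directly.

Given an algorithm for the first task, run it within its time bound. Reject unless it outputs a mixture $P$ with at most $k+k^{1-\delta}$ components. We have
$$\|P-P_0\|=2\,\mathbb E_{X\sim P_0}\max\{0,\,1-P(X)/P_0(X)\},$$
so $O(1/\varepsilon^2)$ further samples estimate this distance to within $\varepsilon$, with probability at least $0.99$. Accept if the estimate is at most $N\varepsilon/2$. By Theorem 10, a satisfiable formula is accepted with probability at least $0.65$, and an unsatisfiable one with probability at most $0.02$.

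In both cases we decide satisfiability in randomized time $2^{o(m)}$, which contradicts rETH.

For the last claim, a proper agnostic estimator with factor $C$ has error at most $(C+1)\varepsilon$ on the satisfiable instances. This is at most $(k/\varepsilon)^c\varepsilon$ for large $m$. ∎

We return to the candidate sets of Section III.

**Corollary 12.** *Assume rETH, and fix a constant $C$. No algorithm running in time $\mathrm{poly}(k,1/\varepsilon)$ can do the following for every $P_0$ with $\mathrm{OPT}_k(P_0)\le\varepsilon$: from samples of $P_0$, output a list of $k$-mixtures that, with probability at least $2/3$, contains one within $C\varepsilon$ of $P_0$.*

*Proof:* Run such an algorithm twice and merge the lists. The merged list has polynomial length, and with probability at least $8/9$ it contains a mixture within $C\varepsilon$ of $P_0$. Selection by Scheffé tests [4], [5], run with failure probability $1/9$, then finds a $k$-mixture within $(9C+1)\varepsilon$ of $P_0$ in polynomial time. This contradicts Theorem 11. ∎

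The construction uses the agnostic promise. On satisfiable instances, $P_0$ is close to a $k$-mixture but is not equal to one. The argument therefore does not decide whether exact mixtures can be properly learned in polynomial time. It also uses an $\varepsilon$ that is polynomially small in $k$, and components whose variances differ by polynomial factors. We do not claim that the exponent $9/8$ is optimal.

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Sorting with adversarial comparators and application to density estimation," in *ISIT*, 2014.

[2] C. Daskalakis and G. Kamath, "Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians," in *COLT*, 2014.

[3] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Near-optimal-sample estimators for spherical Gaussian mixtures," arXiv:1402.4746, 2014.

[4] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

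[5] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Maximum selection and sorting with adversarial comparators," *Journal of Machine Learning Research*, vol. 19, no. 59, pp. 1–31, 2018.

[6] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *COLT*, 2019.

[7] L.-Y. Zou, "Hypothesis selection via weighted medians," arXiv:2610.20375, 2026.

[8] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

[9] S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

[10] J. Li and L. Schmidt, "A nearly optimal and agnostic algorithm for properly learning a mixture of $k$ Gaussians, for any constant $k$," arXiv:1506.01367, 2015.

[11] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt, "Sample-optimal density estimation in nearly-linear time," in *SODA*, 2017.

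[12] S. Compton and J. Li, "Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more," arXiv:2606.11469, 2026.

[13] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," in *AISTATS*, 2015.

[14] A. Liu, J. Li, and A. Moitra, "Robust model selection and nearly-proper learning for GMMs," in *NeurIPS*, 2022.

[15] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[16] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *STOC*, 2021.

[17] C. Tosh and S. Dasgupta, "Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard," *Journal of Machine Learning Research*, vol. 18, 2018.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, pp. 512–530, 2001.

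[19] M. Á. Carreira-Perpiñán and C. K. I. Williams, "On the number of modes of a Gaussian mixture," in *Scale Space Methods in Computer Vision*, LNCS 2695, 2003, pp. 625–640.

[20] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
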